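# A Short Proof of the Convergence of Relaxed Multisplitting Methods for H-Matrices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Frommer and Mayer showed that two relaxed multisplitting methods for $Ax=b$ converge if $A$ is an H-matrix, the splittings retain the diagonal of $A$ and are compatible with its comparison matrix, and $0<\omega<2/(1+\rho)$. Here $\rho$ is the spectral radius of the absolute value of the Jacobi matrix. We prove both theorems in a few lines by taking a componentwise maximum over the local results. No Perron–Frobenius theory, weighted norm, or estimate for the inverses of the splitting matrices is needed.

## 1. INTRODUCTION

A multisplitting method, in the sense of O'Leary and White [9], applies several splittings of a matrix $A$ in parallel and averages the local results. Frommer and Mayer [5] proved that two relaxed forms of this method converge for $0<\omega<2/(1+\rho)$ when $A$ is an H-matrix and the splittings satisfy the conditions of Theorems 4.1 and 4.2 below. Here $\rho$ is the spectral radius of $J$, the absolute value of the Jacobi matrix. Extensions to AOR and to nonstationary methods were given by Wang [13] and by Mas, Migallón, Penadés, and Szyld [8].

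The proofs known to us have two parts. The first produces a positive vector $u$ with $Ju\le\sigma u$ and $\sigma$ close to $\rho$. In [5] this is done by perturbing $J$ and using the Perron–Frobenius theorem and the continuity of the spectral radius; a Neumann series can be used instead. The second part shows that one step contracts the maximum norm weighted by $u$. This is done either with the inequality $|M^{-1}|\le\langle M\rangle^{-1}$ and comparison results for M-matrices, as in [5], or by a componentwise argument, as in Vigna's treatment of a single splitting [12]. Without relaxation the first part is easy, since $u=\langle A\rangle^{-1}(1,\dots,1)^T$ will do (cf. [7, Lemma 2.4]), but in general this vector does not give the whole interval for $\omega$.

The present proof needs neither part. We start from an eigenvector for an eigenvalue of modulus at least one and show that it must vanish. For a single splitting this is a classical approach; see Bagnara [2] and, closest to our argument, the proof of Theorem 3.18 in Saha and Chakrabarty [10], which concerns H-matrices and $\omega\le1$. With several splittings, however, the local results need not be multiples of the eigenvector. We therefore take the componentwise maximum $z$ of the absolute values of all these vectors. The triangle inequality alone gives
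$$z\le(|1-\omega|I+\omega J)z,$$
and this forces $z=0$.

The matrix $|1-\omega|I+\omega J$ is a standard majorant (cf. Chazan and Miranker [3]), the last step is an elementary case of Collatz's lower bound for the spectral radius [4], and treating all local vectors at once is familiar from product space formulations such as [6]. Our contribution is the use of the vector $z$ in place of a norm. We claim no novelty for the convergence statements themselves.

Section 2 describes the methods, and Section 3 contains the one lemma we need. In Section 4 we prove the two theorems of [5], and then the result on a symmetric variant which is stated there without proof. We also recover, under the same hypotheses, the inequality $\rho(|H|)<1$ for the iteration matrix $H$, which is obtained in the proofs in [5]. The only result we quote is that $C^m\to0$ if and only if the spectral radius $\rho(C)$ is less than one.

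## 2. THE RELAXED METHODS

Let $A\in\mathbb R^{n\times n}$ and its diagonal part $D=\operatorname{diag}(A)$ be nonsingular, and let $\omega>0$. Throughout, $E_1,\dots,E_K$ are nonnegative diagonal matrices with $\sum_kE_k=I$, and $k$ runs through $1,\dots,K$. We describe each method by the step from an iterate $x$ to its successor $x^+$.

Given splittings $A=M_k-N_k$ with $M_k$ nonsingular, the first method is
$$M_ky^k=N_kx+b,\qquad x^+=(1-\omega)x+\omega\sum_kE_ky^k. \tag{1}$$

Given $A=D-L_k-V_k$ with $L_k$ strictly lower triangular, the second method is
$$y^k=(1-\omega)x+\omega D^{-1}(L_ky^k+V_kx+b),\qquad x^+=\sum_kE_ky^k. \tag{2}$$

Given $A=D-L_k-U_k-W_k$ with $L_k$ strictly lower and $U_k$ strictly upper triangular, the symmetric variant is
$$\begin{aligned}
w^k&=(1-\omega)x+\omega D^{-1}(L_kw^k+U_kx+W_kx+b),\\
y^k&=(1-\omega)w^k+\omega D^{-1}(L_kw^k+U_ky^k+W_kx+b),\qquad x^+=\sum_kE_ky^k.
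\end{aligned} \tag{3}$$

These are the methods (2), (4), and (11) of [5], and all matrices in them are real. In each case $x$ uniquely determines the *local vectors*, by which we mean the $y^k$ and, in (3), also the $w^k$. If $x=A^{-1}b$, then all local vectors and $x^+$ equal $x$. Hence the error is propagated by the step with $b=0$, which is a linear map $x\mapsto Hx$. The method converges to $A^{-1}b$ for every starting vector if and only if $\rho(H)<1$.

In the proofs we therefore put $b=0$, and we allow $x\in\mathbb C^n$.

## 3. NOTATION AND AN AUXILIARY RESULT

Inequalities, absolute values, and maxima of vectors and matrices are taken entry by entry. The comparison matrix $\langle C\rangle$ of a square matrix $C$ has diagonal entries $|c_{ii}|$ and off-diagonal entries $-|c_{ij}|$. The matrix $A$ is an *H-matrix* if $\langle A\rangle$ is nonsingular and $\langle A\rangle^{-1}\ge0$.

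We write $A=D-B$, so that $\langle A\rangle=|D|-|B|$. When $D$ is nonsingular, we put
$$J=|D|^{-1}|B|,\qquad \rho=\rho(J),\qquad T=|1-\omega|I+\omega J,\qquad q=|1-\omega|+\omega\rho .$$

**LEMMA 3.1.** *Let $A$ be an H-matrix. Then:*

(a) *$D$ and $A$ are nonsingular, and $\rho<1$.*

(b) *If $0<\omega<2/(1+\rho)$, then $\rho(T)\le q<1$, and $0\le z\le Tz$ implies $z=0$.*

*Proof.* (a) Since $|D|\langle A\rangle^{-1}=I+|B|\langle A\rangle^{-1}\ge I$, no row of $D$ is zero. If $Av=0$, or if $Jv=\lambda v$ with $|\lambda|\ge1$, then $|v|\le J|v|$, that is, $\langle A\rangle|v|\le0$. Multiplication by $\langle A\rangle^{-1}\ge0$ gives $v=0$.

(b) The eigenvalues of $T$ are $|1-\omega|+\omega\lambda$, where $\lambda$ is an eigenvalue of $J$. Thus
$$\rho(T)\le q=\max\{1-\omega(1-\rho),\ \omega(1+\rho)-1\}<1.$$
As $T\ge0$, the inequality $0\le z\le Tz$ gives $0\le z\le T^mz\to0$. ∎

## 4. CONVERGENCE PROOFS

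The following two theorems are Theorems 4.1 and 4.2 of [5].

**THEOREM 4.1.** *Suppose that $A$ is an H-matrix and that $\operatorname{diag}(M_k)=D$ and $\langle A\rangle=\langle M_k\rangle-|N_k|$ for all $k$. If $0<\omega<2/(1+\rho)$, then method* (1) *converges to $A^{-1}b$ for every starting vector.*

*Proof.* Write $M_k=D-P_k$. The hypotheses give $|P_k|+|N_k|=|B|$. Let $Hx=\lambda x$ with $|\lambda|\ge1$; we must show that $x=0$. With the local vectors $y^k$ of $x$, put
$$z=\max\{|x|,|y^1|,\dots,|y^K|\}. \tag{4}$$
From $y^k=D^{-1}(P_ky^k+N_kx)$ we get $|y^k|\le Jz$. Consequently
$$|y^k|=|(1-\omega)y^k+\omega y^k|\le|1-\omega|z+\omega Jz=Tz$$
and
$$|x|\le|Hx|\le|1-\omega||x|+\omega\sum_kE_k|y^k|\le|1-\omega|z+\omega Jz=Tz.$$
Taking the maximum gives $z\le Tz$. By Lemma 3.1(b), $z=0$, and so $x=0$. ∎

**THEOREM 4.2.** *Suppose that $A$ is an H-matrix and that $\langle A\rangle=|D|-|L_k|-|V_k|$ for all $k$. If $0<\omega<2/(1+\rho)$, then method* (2) *converges to $A^{-1}b$ for every starting vector.*

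*Proof.* Let $Hx=\lambda x$ with $|\lambda|\ge1$, and define $z$ by (4), now with the local vectors of (2). Since $|L_k|+|V_k|=|B|$, we read off from (2) that
$$|y^k|\le|1-\omega|z+\omega|D|^{-1}(|L_k|+|V_k|)z=Tz,\qquad |x|\le|Hx|\le\sum_kE_k|y^k|\le Tz.$$
Hence $z\le Tz$, and Lemma 3.1(b) gives $x=0$. ∎

This completes the proof of the main results of [5]. Note that the local equations were never solved for $y^k$. The occurrence of $y^k$ on their right-hand sides does no harm, because $|y^k|\le z$ by definition. This is why no bound for $M_k^{-1}$ or $(D-\omega L_k)^{-1}$ and no induction over the components is required. Moreover, $z$ may have zero components, so a reducible $J$ needs no special treatment.

The symmetric variant requires only a longer list of vectors in (4).

**THEOREM 4.3.** *Suppose that $A$ is an H-matrix and that $\langle A\rangle=|D|-|L_k|-|U_k|-|W_k|$ for all $k$. If $0<\omega<2/(1+\rho)$, then method* (3) *converges to $A^{-1}b$ for every starting vector.*

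*Proof.* Let $Hx=\lambda x$ with $|\lambda|\ge1$, and let $z$ be the maximum of $|x|$ and all the $|w^k|$ and $|y^k|$. Since $|L_k|+|U_k|+|W_k|=|B|$, the two lines of (3) give $|w^k|\le Tz$ and $|y^k|\le Tz$. Then also $|x|\le|Hx|\le\sum_kE_k|y^k|\le Tz$. Hence $z\le Tz$, and Lemma 3.1(b) gives $x=0$. ∎

The proofs in [5] establish $\rho(|H|)<1$, which is more than the theorems assert. Our estimates contain this information too, together with the rate.

**COROLLARY 4.4.** *Under the hypotheses of any one of Theorems 4.1–4.3, the corresponding iteration matrix satisfies*
$$\max\{\rho(H),\rho(|H|)\}\le|1-\omega|+\omega\rho<1.$$

*Proof.* Let $s(x)$ be the maximum of the absolute values of the local vectors of $x$. In the three proofs above, the equation $Hx=\lambda x$ was used only to obtain $|x|\le|Hx|$. The remaining estimates show that, for every $x$,
$$\max\{|Hx|,s(x)\}\le T\max\{|x|,s(x)\}. \tag{5}$$

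Let $v\ne0$ be an eigenvector of $H$ or of $|H|$, with eigenvalue $\lambda$. Let $X$ be the finite set of real vectors $x$ with $|x|=|v|$, and put
$$z=\max_{x\in X}\,\max\{|x|,s(x)\}\ne0 .$$
For each $i$, choosing the signs of $x\in X$ according to the $i$th row of $H$ gives $(Hx)_i=(|H||v|)_i$. Thus (5) yields
$$|\lambda||v|\le|H||v|=\max_{x\in X}|Hx|\le Tz,\qquad \max_{x\in X}s(x)\le Tz.$$
So $\mu z\le Tz$ with $\mu=\min\{1,|\lambda|\}$. If $\mu>q$, then $\rho(T/\mu)<1$ and $0\le z\le(T/\mu)^mz\to0$, a contradiction. Hence $\mu\le q<1$, and therefore $|\lambda|=\mu\le q$. ∎

For $K=1$ the three theorems include the classical results on the relaxed Jacobi, Gauss–Seidel, and symmetric Gauss–Seidel methods for H-matrices (Varga [11], Alefeld and Varga [1]). This case also shows that, for methods (1) and (2), neither the interval for $\omega$ nor the bound of Corollary 4.4 can be improved in terms of $\rho$ alone. Take
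$$A=\begin{pmatrix}1&-r\\-r&1\end{pmatrix},\qquad 0\le r<1,$$
with $M_1=I$ or $L_1=0$, respectively. Then $\rho=r$, and $H$ has the eigenvalues $1-\omega\pm\omega r$. Hence $\rho(H)=|1-\omega|+\omega\rho$, which is at least one as soon as $\omega\ge2/(1+\rho)$.
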